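\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defi}{Definition}
\newcommand{\RR}{\mathcal{R}_0}
\newcommand{\dd}{\mathrm{d}}

\title{Limits of Lockdowns:\\ Distancing Fatigue and Epidemic Overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much lockdowns can achieve in the behavioral SIR model of Carnehl, Fukuda, and Kos. Individuals are myopic and have quadratic distancing costs, and a lockdown can lower the baseline cost toward zero but cannot offset fatigue. Let $\kappa=k/(r\gamma\eta)$, where $k$ and $r$ are the rates at which fatigue accumulates and fades, $\gamma$ is the recovery rate, and $\eta$ is the cost of infection. We prove that if $\kappa>1/8$, total infections exceed the herd-immunity level by a margin that no lockdown policy can remove. The constant is sharp: if $\kappa\le 1/8$, $r\ge\gamma/4$, and the initial seed is small, this overshoot can be made arbitrarily small. For $r>\gamma/4$ and a small seed, the least overshoot is $\exp(-(\pi+o(1))/\sqrt{8\kappa-1})$ as $\kappa\downarrow1/8$. Some condition on $r$ is needed. For a given, initially growing epidemic, the dividing value of $\kappa$ is asymptotic to $\log\log(\gamma/r)/(2\log(\gamma/r))$ as $r\to0$.
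\end{abstract}

\section{Introduction}

An epidemic does not stop when the population reaches herd immunity. Those who are infected at that moment pass the disease on, and the resulting infections are called the overshoot. Without a vaccine, the overshoot is the only part of the final size that temporary measures can prevent. A planner who freely chooses the transmission rate can prevent essentially all of it. This paper asks whether the same is true of a planner who must work through the incentives of individuals who tire of distancing.

We use the model of \citet*{CFK}, henceforth CFK. Myopic individuals weigh the risk of infection against a quadratic cost of distancing. The coefficient on that cost has two parts: a baseline, which the government can lower by closing venues, and a stock of fatigue, which grows with past distancing. CFK show that fatigue leaves the epidemic single-peaked, and they give a formula for the lockdown that implements a desired transmission path, with or without fatigue. They also show by simulation that particular lockdowns can backfire. Their analysis leaves open whether a better-designed lockdown can always make up for fatigue.

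It cannot. The relevant quantity is the \emph{fatigue index}
\[
\kappa:=\frac{k}{r\gamma\eta},
\]
where $k$ is the fatigue accumulation rate, $r$ the fatigue recovery rate, $\gamma$ the rate of recovery from the disease, and $\eta$ the cost of infection. When $\kappa>1/8$, the overshoot is bounded away from zero uniformly over all lockdown policies, whatever their strictness, timing, number, or duration (Proposition~\ref{prop:lower}). This condition involves neither the transmission rate nor the baseline distancing cost.

The constant $1/8$ cannot be improved. If $\kappa\le1/8$, $r\ge\gamma/4$, and the initial seed is below an explicit bound, one sufficiently strict and long lockdown makes the overshoot as small as desired. The same holds for every $r>0$ if the basic reproduction number is close enough to one and the seed is small (Proposition~\ref{prop:zero}). The two main calibrations of fatigue in CFK lie on opposite sides of the threshold.

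The obstruction arises at the end of the epidemic. To stop near herd immunity, the planner must bring the prevalence close to zero while the disease can still spread. But a low prevalence gives individuals little reason to distance, and even a little fatigue then outweighs it. Closures cannot help once the baseline cost is gone. Near herd immunity, the best that the planner can do resembles the motion of a damped spring, which is critically damped at $\kappa=1/8$.

We also determine the size of the least overshoot in two limits (Proposition~\ref{prop:size}). As $\kappa\downarrow1/8$, with $r>\gamma/4$ and a small seed, its logarithm is asymptotic to $-\pi/\sqrt{8\kappa-1}$. For fixed $\kappa>1/8$, as the basic reproduction number falls to one and the seed becomes negligible, the share of the no-policy overshoot that lockdowns cannot remove converges to $\exp(-\pi/\sqrt{8\kappa-1})$.

Finally, we treat fatigue that fades slowly. For a given, initially growing epidemic, the dividing value of $\kappa$ tends to zero as $r\to0$, and we find its rate together with the leading constant (Proposition~\ref{prop:slow}). The policy that matches this bound does nothing until herd immunity is almost reached.

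\textbf{Related Literature.} The SIR model and the first integral that we use go back to \citet{KM}. The closest paper is CFK, from which we take the whole model. It builds on \citet*{CFK23} for behavior and on \citet{BZ} for fatigue. CFK's Proposition~1 shows that each single policy has a positive overshoot. That is true without fatigue as well, and it gives no bound that is uniform over policies.

\citet*{HLA} identify the overshoot as the target of temporary interventions. \citet{BDPV}, \citet{BD}, and \citet{Ket} minimize the final size when the planner sets transmission directly, subject to an exogenous floor. The first two papers find the critical floor below which the epidemic can be stopped arbitrarily close to herd immunity. \citet{BL} impose a budget on cumulative distancing and show that it is best to wait and then lock down hard, an idea that our last construction shares. We have neither a floor nor a budget. The limit on distancing is an incentive constraint, and it depends on the prevalence and on the history of the policy. \citet{Cau} study optimal lockdowns with a fatigue state numerically, and \citet{MA} study fatigue in a model of risk awareness with an endemic state. We know of no earlier threshold on fatigue for an overshoot that no policy can avoid.

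Two mathematical ideas are borrowed. The factor $\exp(-\pi\zeta/\sqrt{1-\zeta^2})$ is the textbook overshoot of a linear oscillator with damping ratio $\zeta$. A half-turn near critical damping also produces the constant $\pi$ in the analysis of fronts by \citet{BrD}. Our task is to show that this oscillator bounds the nonlinear model under every policy, and to find when the bound is attained.

\section{Model}

The shares $S$ and $I$ of susceptible and infected individuals and the level of fatigue $\varphi$ follow
\[
\dot S=-\beta(1-d)SI,\qquad \dot I=I\big(\beta(1-d)S-\gamma\big),\qquad \dot\varphi=kd-r\varphi,
\]
from $(S,I,\varphi)(0)=(1-I_0,I_0,0)$. Here $d\in[0,1]$ is the level of distancing. At each instant, a susceptible individual minimizes $\frac c2d^2+\beta\eta I(1-d)$, where $c=c_0\ell+\varphi$ is her distancing cost and $\ell(t)$ is set by the government. In equilibrium, $d=\min(1,\beta\eta I/c)$. All parameters are positive. We write $\RR:=\beta/\gamma$ and assume $\RR(1-I_0)>1$.

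\subsection{Lockdown Policies}

\begin{defi}
A \emph{policy} is a right-continuous function $\ell:[0,\infty)\to[0,1]$ that consists of finitely many continuously differentiable pieces and satisfies $\inf_t\ell(t)>0$. Its \emph{overshoot} is $\delta(\ell):=1-\RR S_\infty$, where $S_\infty:=\lim_{t\to\infty}S(t)$. The \emph{least overshoot} is $\delta^*:=\inf_\ell\delta(\ell)$.
\end{defi}

Total infections thus exceed the herd-immunity level $1-1/\RR$ by $\delta/\RR$. CFK fix a positive lower bound on $\ell$. We let the government choose it, and we charge nothing for lockdowns, so that $\delta^*$ isolates the effect of fatigue. An \emph{extended policy} need not satisfy $\inf_t\ell(t)>0$, and we set $d=1$ when $c=0$. The extended policy $\ell\equiv0$ is the \emph{total lockdown}.

\subsection{Equilibrium Dynamics}

From now on, time is measured in units of $1/\gamma$. Let
\[
\sigma:=\RR S,\quad J:=\RR I,\quad f:=\frac{\varphi}{\gamma\eta},\quad a_0:=\frac{c_0}{\gamma\eta},\quad \rho:=\frac r\gamma,
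\]
and let $s:=\sigma-1$. The equilibrium solves
\begin{equation}\label{eq:system}
\begin{gathered}
\dot\sigma=-\sigma(1-d)J,\qquad \dot J=J\big(\sigma(1-d)-1\big),\qquad \dot f=\rho(\kappa d-f),\\
d=\frac{J}{\max(J,\,a_0\ell+f)},
\end{gathered}
\end{equation}
with initial state $(\sigma_0,J_0,0)$. Whatever the government does,
\begin{equation}\label{eq:IC}
d\cdot f\le J.
\end{equation}
In words, the marginal cost of distancing that is due to fatigue cannot exceed the marginal benefit. Our lower bounds use no other property of the policy. They therefore also cover holidays, during which $\ell>1$.

We measure the distance from the ideal endpoint $(\sigma,J)=(1,0)$ by
\[
E:=J+h(\sigma)\quad\text{and}\quad N:=\sqrt{2E},\qquad\text{where } h(\sigma):=\sigma-1-\log\sigma .
\]

\begin{lmm}\label{lm:basic}
Under every extended policy $\ell$, the following hold:
\begin{enumerate}
\item System \eqref{eq:system} has a unique solution. It satisfies $J>0$, $0\le f<\kappa$, $\int_0^\infty J\,\dd t\le\RR$, $J\to0$, $f\to0$, and $\delta\in[0,1)$.
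\item $\dot E=-d\cdot J$. Hence $E$ decreases to $h(1-\delta)$, $\delta\le N(t)$, and $E(t)\ge E(0)\exp(-\int_0^td)$.
\item For every $\epsilon>0$, some policy that is lifted in finite time has overshoot below $\delta(\ell)+\epsilon$. In particular, $\delta^*\le\delta(\ell)$.
\end{enumerate}
\end{lmm}

\section{Fatigue Threshold and Unavoidable Overshoot}

This section first bounds what any policy can achieve and then shows that the threshold in this bound is sharp. It ends with the size of the least overshoot.

\subsection{A Lower Bound for All Policies}

Distancing held at a level $d$ produces fatigue $\kappa d$. By \eqref{eq:IC}, it can be sustained only if $d\le\sqrt{J/\kappa}$. A policy can exceed this level for a while, for example by letting individuals rest and then locking down again. The next lemma shows that such maneuvers gain almost nothing near the endpoint. It bounds $f/\kappa$, which is a moving average of past distancing.

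\begin{lmm}\label{lm:fatigue}
Suppose $\kappa>1/8$. There is a constant $C$, depending only on $\rho$ and an upper bound on $\RR$, such that every extended policy with $\delta\le\rho$ satisfies $f^2\le(1+CN)\kappa J$ at all times.
\end{lmm}

\begin{prop}\label{prop:lower}
Suppose $\kappa>1/8$, that is, $k>r\gamma\eta/8$. Then
\[
\delta^*\ \ge\ A\left(1-\frac1{\sqrt{8\kappa}}\right)^{2}\exp\left(-\frac{\pi}{\sqrt{8\kappa-1}}\right),
\]
where $A>0$ depends only on $\rho$, $\RR$, and $I_0$.
\end{prop}

For intuition, let $y:=\sqrt{2J}$ and
\[
\zeta:=1/\sqrt{8\kappa}.
\]
Near the endpoint, $\dot s\approx-y^2/2$ and $\dot y\approx y(s-d)/2$, and the largest sustainable level of distancing is $2\zeta y$. At that level, and on a clock that runs at speed $y/2$, the dynamics become $s''+2\zeta s'+s=0$. When $\zeta<1$, every nonzero solution swings past zero. The proof in the Appendix makes this approximation rigorous, uniformly over policies.

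Proposition~\ref{prop:lower} limits the scope of the implementation formula in Section~4.2 of CFK. In the original units, that formula implements a distancing path $d$ by $\ell=(\beta\eta I/d-\varphi)/c_0$. When $\kappa>1/8$, it must return a negative value at some date for every path that ends sufficiently close to herd immunity. Such a path calls for an instrument other than closures, such as fines or payments for staying home.

\subsection{Eliminating the Overshoot}

The oscillator describes only a neighborhood of the endpoint. To eliminate the overshoot, the planner must also arrive there without too many infections or too much fatigue. We control both by a pair of ceilings.

\begin{lmm}\label{lm:barrier}
Let $1\le\underline\sigma<\overline\sigma$. Let $F$ and $D$ be non-decreasing, continuously differentiable functions on $[\underline\sigma,\overline\sigma]$, and let $H:=FD$. Suppose that, on $(\underline\sigma,\overline\sigma]$, we have $F>0$, $0<D<1$, and
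\begin{align}
&\sigma(1-D)(1+H')<1,\label{eq:B1}\\
&\sigma FF'x(1-x)<\rho(F-\kappa x)\quad\text{for all }x\in(0,D),\text{ whenever }F<\kappa.\label{eq:B2}
\end{align}
Suppose that $\ell=0$ from a date at which $\sigma\in(\underline\sigma,\overline\sigma]$, $J<H(\sigma)$, and $f<F(\sigma)$. Then $J<H(\sigma)$ and $f<F(\sigma)$ for as long as $\sigma>\underline\sigma$. If $\underline\sigma=1$ and $H(1)=0$, then $\delta=0$.
\end{lmm}

\begin{prop}\label{prop:zero}
Suppose $\kappa\le1/8$. Then $\delta^*=0$ in each of the following cases:
\begin{enumerate}
\item $\kappa\le\rho/2$ and the seed satisfies
\begin{equation}\label{eq:seed}
J_0<\min\left(\frac18,\frac\rho2\right)\left(\sigma_0-\frac1{\sigma_0}\right)^2.
\end{equation}
\item $\sigma_0\le1+\bar s$ and $J_0\le(\sigma_0-1)^2/4$, where $\bar s>0$ depends only on $\rho$.
\end{enumerate}
In both cases, a single constant lockdown of finite duration, imposed at the outset, makes the overshoot as small as desired.
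\end{prop}

The condition $\kappa\le\rho/2$ is automatic when $\rho\ge1/4$. Thus, if $r\ge\gamma/4$ and \eqref{eq:seed} holds, Propositions~\ref{prop:lower} and~\ref{prop:zero} give
\[
\delta^*=0\quad\text{if and only if}\quad k\le\frac{r\gamma\eta}{8}.
\]
The second case shows that there is no value of $r$ for which the constant $1/8$ in Proposition~\ref{prop:lower} can be lowered.

\begin{example}
CFK use the daily values $\beta=0.3+1/7$, $\gamma=1/7$, $\eta=2761.63$, and $I_0=0.95\times10^{-4}$, so that $\RR=3.1$. Their illustration of fatigue has $(k,r)=(0.02,0.05)$. Then $\rho=0.35$, and \eqref{eq:seed} holds for all $I_0\le0.18$. The critical accumulation rate is about $2.47$, so lockdowns can remove essentially all of the overshoot. Their simulation of China has $(k,r)=(0.02\eta,0.01)$, which gives $\kappa=14$. With these values, no redesign of the closures can do so.\footnote{That simulation imposes a $75\%$ reduction in activity for $365$ days. If this is read as $d=0.75$, it ends with $d\varphi>\eta>\beta\eta I$. It then violates \eqref{eq:IC} and is best understood as a mandate.}
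\end{example}

\subsection{Size of the Least Overshoot}

The exponential factor in Proposition~\ref{prop:lower} is exact in two limits.

\begin{prop}\label{prop:size}
The following hold:
\begin{enumerate}
\item Fix $\rho>1/4$, and fix $\RR$ and $I_0$ satisfying \eqref{eq:seed}. As $\kappa\downarrow1/8$,
\[
\delta^*=\exp\left(-\frac{\pi+o(1)}{\sqrt{8\kappa-1}}\right).
\]
\item Fix $\rho>0$, $a_0>0$, and $\kappa>1/8$. Let $\delta^{\mathrm{no}}$ be the overshoot under $\ell\equiv1$. If $\RR\downarrow1$ and $I_0/(\RR-1)^2\to0$, then $\delta^{\mathrm{no}}/(\RR-1)\to1$ and
\[
\frac{\delta^*}{\delta^{\mathrm{no}}}\to\exp\left(-\frac{\pi}{\sqrt{8\kappa-1}}\right).
\]
\end{enumerate}
\end{prop}

Just above the threshold, the unavoidable overshoot is smaller than any power of $8\kappa-1$. It does not stay small relative to what is at stake. In the limit of the second part, the share of the no-policy overshoot that survives every lockdown is about $4\%$ at $\kappa=1/4$, $31\%$ at $\kappa=1$, and $74\%$ at $\kappa=14$.

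\section{Slow Recovery from Fatigue}

It remains to ask whether the threshold stays at $1/8$ for a given epidemic when fatigue fades much more slowly than infections do. It does not, although it falls very slowly. Let $L:=\log(1/\rho)$.

\begin{prop}\label{prop:slow}
Fix $\RR$, $I_0$, and $a_0$ such that $\dot I(0)>0$ under $\ell\equiv1$. For every $\epsilon\in(0,1)$, there is $\rho_0>0$ such that the following hold for all $\rho<\rho_0$:
\begin{enumerate}
\item If $\kappa\ge(1+\epsilon)\dfrac{\log L}{2L}$, then $\delta^*\ge\rho/8$.
\item If $\kappa\le(1-\epsilon)\dfrac{\log L}{2L}$, then $\delta^*=0$.
\end{enumerate}
\end{prop}

The intuition is as follows. For the last stage of the epidemic to be long enough for fatigue to fade, the prevalence must be brought down to roughly $\rho^2$. This takes about $2L$ units of distancing and creates fatigue of about $2\rho\kappa L$. While that fatigue fades, \eqref{eq:IC} keeps infections flowing, and the distance to herd immunity shrinks by a factor of about $e^{2\kappa L}$. The planner can keep a reserve against this loss. However, a reserve above herd immunity itself requires distancing, and it can absorb only a factor of about $L$. The threshold equates the two factors.

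The policy that proves the second part has three phases. The government does nothing until herd immunity is close. It then steers the prevalence down along an explicit curve, and only afterwards does it impose a nearly total lockdown.

\section{Conclusion}

Distancing fatigue limits what closures can achieve even when they are costless and perfectly timed. In the model of CFK, some overshoot is unavoidable once $k>r\gamma\eta/8$. For $r\ge\gamma/4$ and a small seed, this condition is also necessary.

For fixed $r<\gamma/4$ and a general $\RR$, we have bounds and the asymptotics of Proposition~\ref{prop:slow}, but not the exact threshold. Our arguments also use myopic behavior and quadratic costs. Since the obstruction is the incentive constraint \eqref{eq:IC}, a natural next question is how large a fine or transfer is needed to overcome it.

\begin{thebibliography}{99}

\bibitem[Baucells and Zhao(2019)]{BZ}
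Baucells, M. and L. Zhao (2019): ``It Is Time to Get Some Rest,'' \emph{Management Science}, 65, 1717--1734.

\bibitem[Bliman and Duprez(2021)]{BD}
Bliman, P.-A. and M. Duprez (2021): ``How Best Can Finite-Time Social Distancing Reduce Epidemic Final Size?'' \emph{Journal of Theoretical Biology}, 511, 110557.

\bibitem[Bliman et~al.(2021)]{BDPV}
Bliman, P.-A., M. Duprez, Y. Privat, and N. Vauchelet (2021): ``Optimal Immunity Control and Final Size Minimization by Social Distancing for the SIR Epidemic Model,'' \emph{Journal of Optimization Theory and Applications}, 189, 408--436.

\bibitem[Britton and Leskel\"a(2022)]{BL}
Britton, T. and L. Leskel\"a (2022): ``Optimal Intervention Strategies for Minimizing Total Incidence during an Epidemic,'' arXiv:2202.07780.

\bibitem[Brunet and Derrida(1997)]{BrD}
Brunet, \'E. and B. Derrida (1997): ``Shift in the Velocity of a Front due to a Cutoff,'' \emph{Physical Review E}, 56, 2597--2604.

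\bibitem[Carnehl et~al.(2022)Carnehl, Fukuda, and Kos]{CFK}
Carnehl, C., S. Fukuda, and N. Kos (2022): ``Time-varying Cost of Distancing: Distancing Fatigue and Lockdowns,'' arXiv:2206.03847, version of September 2023.

\bibitem[Carnehl et~al.(2023)Carnehl, Fukuda, and Kos]{CFK23}
Carnehl, C., S. Fukuda, and N. Kos (2023): ``Epidemics with Behavior,'' \emph{Journal of Economic Theory}, 207, 105590.

\bibitem[Caulkins et~al.(2021)]{Cau}
Caulkins, J. P., D. Grass, G. Feichtinger, R. F. Hartl, P. M. Kort, A. Prskawetz, A. Seidl, and S. Wrzaczek (2021): ``The Optimal Lockdown Intensity for COVID-19,'' \emph{Journal of Mathematical Economics}, 93, 102489.

\bibitem[Handel et~al.(2007)Handel, Longini, and Antia]{HLA}
Handel, A., I. M. Longini, and R. Antia (2007): ``What Is the Best Control Strategy for Multiple Infectious Disease Outbreaks?'' \emph{Proceedings of the Royal Society B}, 274, 833--837.

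\bibitem[Kermack and McKendrick(1927)]{KM}
Kermack, W. O. and A. G. McKendrick (1927): ``A Contribution to the Mathematical Theory of Epidemics,'' \emph{Proceedings of the Royal Society A}, 115, 700--721.

\bibitem[Ketcheson(2021)]{Ket}
Ketcheson, D. I. (2021): ``Optimal Control of an SIR Epidemic through Finite-Time Non-pharmaceutical Intervention,'' \emph{Journal of Mathematical Biology}, 83.

\bibitem[Mohammed and Alsammani(2026)]{MA}
Mohammed, M. and A. Alsammani (2026): ``Long-term Coexistence of Epidemics and Risk Awareness: Impacts of Adaptive Human Response and Fatigue,'' arXiv:2607.18301.

\end{thebibliography}

\appendix
\section{Proofs}

Differential relations are understood to hold away from the finitely many jumps of $\ell$. Throughout, $w:=\sigma+J-1$, so that $\dot w=-J$.

\begin{proof}[\textbf{Proof of Lemma \ref{lm:basic}}]
On $\{J>0\}$, the right-hand side of \eqref{eq:system} is locally Lipschitz in the state and in $\ell$. Along a solution, $J\ge J_0e^{-t}$, $\sigma>0$, $\sigma+J\le\RR$, and $0\le f\le\kappa(1-e^{-\rho t})$. The solution is therefore unique and global, and on bounded intervals it depends continuously on $\ell$ in the supremum norm.

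Since $\dot w=-J$, we have $\int_0^\infty J\le\RR$, and thus $\sigma_\infty\ge\sigma_0e^{-\RR}>0$. Both $w$ and $\sigma$ are monotone, so $J$ converges, and its limit must be zero. By \eqref{eq:IC}, $\frac{\dd}{\dd t}f^2\le2\rho(\kappa J-f^2)$, so $f\to0$. It follows that $\kappa\int_0^td=f(t)/\rho+\int_0^tf=o(t)$, and hence $\log J(t)=(\sigma_\infty-1)t+o(t)$. As $J$ is bounded, $\sigma_\infty\le1$. This proves the first part.

Next, $\dot E=\dot w-\dot\sigma/\sigma=-J+(1-d)J=-d\cdot J$. The rest of the second part follows from $J\le E$ and from $h(1-x)\ge x^2/2$ for $x\in[0,1)$.

For the third part, consider the policy that equals $\nu+(1-\nu)\ell$ before $T$ and $1$ from $T$ on. Its overshoot $\delta'$ satisfies $h(1-\delta')\le E(T)$. Letting first $\nu\downarrow0$ and then $T\to\infty$, the right-hand side tends to $h(1-\delta(\ell))$. The claim follows because $x\mapsto h(1-x)$ is continuous and strictly increasing on $[0,1)$.
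\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:fatigue}}]
Let $Q:=f^2/(\kappa J)$. Then $Q(0)=0$ and
\begin{equation}\label{eq:Q}
\dot Q=2\rho\left(\frac{d\cdot f}{J}-Q\right)+(1-\sigma)Q+\sigma Qd .
\end{equation}
By \eqref{eq:IC}, $Qd\le f/\kappa\le1$. Also $1-\sigma\le\delta\le\rho$. Hence $\dot Q\le2\rho+\RR-\rho Q$, and so $Q\le\bar Q:=2+\RR/\rho$. Since $2J\le N^2$,
\begin{equation}\label{eq:fN}
f/\kappa=\sqrt{QJ/\kappa}\le C_1N,\qquad C_1:=2\sqrt{\bar Q}.
\end{equation}

Consider a date at which $Q-CN\ge1$. Then $CN\le\bar Q$ and $d\le Qd\le C_1N$. Therefore $-C\dot N=CJd/N\le CNd/2\le\bar QC_1N/2$. Using $1-\sigma\le\delta\le N$ in \eqref{eq:Q}, we obtain
\[
\frac{\dd}{\dd t}(Q-CN)\le N\left(-2\rho C+\bar Q+\RR C_1+\bar QC_1/2\right).
\]
This is negative if $C$ is large enough. Thus $Q-CN$, which starts below $1$, never exceeds $1$.
\end{proof}

The next lemma compares the epidemic with the oscillator. Let $\kappa>1/8$, so that $\zeta<1$, and define
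\[
v:=\sqrt{2J}\,\exp\left(\frac{\sigma f}{2\rho\kappa}\right),\qquad (w,v)=P(\cos\theta,\sin\theta),\quad P>0,\ \theta\in(0,\pi).
\]
The exponential factor serves to replace current distancing by its moving average in the law of motion. By Lemma~\ref{lm:basic}, $(w,v)\to(-\delta,0)$. So $P\to\delta$, and $\theta\to\pi$ if $\delta>0$. For $u\in[0,\zeta]$, let
\[
g_u(\theta):=\frac{2u\sin^2\theta}{1-u\sin2\theta},\qquad \Lambda(\theta):=\int_\theta^\pi g_\zeta(x)\,\dd x .
\]
The function $g_u$ is non-negative and non-decreasing in $u$. Write $2\sin^2\theta=1-\cos2\theta$. The cosine term integrates to zero over $[0,\pi]$, so
\begin{equation}\label{eq:Lambda}
\Lambda(0)=\int_0^\pi\frac{\zeta\,\dd\theta}{1-\zeta\sin2\theta}=\frac{\pi\zeta}{\sqrt{1-\zeta^2}}=\frac{\pi}{\sqrt{8\kappa-1}}.
\end{equation}

\begin{lmm}\label{lm:polar}
Let $\kappa>1/8$. There is a constant $C_2\ge2$ such that the following hold under any extended policy with $N(t_0)\le n\le1/C_2$. This constant and those implied by $O(\cdot)$ depend only on $\rho$ and an upper bound on $\RR$.
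\begin{enumerate}
\item For $t\ge t_0$, we have $P=N(1+O(n))$ and $v=\sqrt{2J}(1+O(n))$. For some $u(t)\in[0,\zeta]$,
\begin{equation}\label{eq:polar}
\dot\theta=\frac v2\big(1-u\sin2\theta+O(n)\big),\qquad \frac{\dot P}{P}=\frac v2\big(-2u\sin^2\theta+O(n)\big).
\end{equation}
\item Under the total lockdown, \eqref{eq:polar} holds with $u=\zeta$ from some $t_0'\ge t_0$ on, and $\theta$ and $\log P$ vary by $O(n\log(1/n))$ on $[t_0,t_0']$.
\item If $N(t_0)=n\le(1-\zeta)/C_2$, then
\[
\log\frac\delta n\ge-\Lambda(\theta(t_0))-O\left(\frac{n}{(1-\zeta)^2}\right).
\]
Under the total lockdown, we also have
\[
\log\frac\delta n\le-\Lambda(\theta(t_0))+O\left(\frac{n\log(1/n)}{(1-\zeta)^2}\right).
\]
\end{enumerate}
\end{lmm}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:polar}}]
Take $C_2\ge1/\rho$. Then $\delta\le n\le\rho$, so Lemma~\ref{lm:fatigue} and \eqref{eq:fN} apply. For $t\ge t_0$, we have $N\le n$. Since $h''\ge\RR^{-2}$ on $(0,\RR]$, we have $|s|\le\RR N$. Consequently,
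\[
v=\sqrt{2J}\,(1+O(N)),\qquad w=s+O(N^2),\qquad 2h(\sigma)=s^2+O(N^3),
\]
which gives $P=N(1+O(N))$. Differentiating $v$, the terms $\pm\sigma d$ cancel, leaving
\[
\frac{2\dot v}{v}=s-\frac{\sigma f}{\kappa}+\frac{\dot\sigma f}{\rho\kappa}.
\]
The last term is $O(N^3)$. Let $u:=\zeta\min(1,\sqrt Q)$. As $f/\kappa=2\zeta\sqrt Q\sqrt{2J}$, Lemma~\ref{lm:fatigue} gives $\sigma f/\kappa=2uv+O(N^2)$. Together with $\dot w=-J$, this yields
\[
\dot w=\frac v2\big(-v+O(N^2)\big),\qquad \dot v=\frac v2\big(w-2uv+O(N^2)\big).
\]
Substituting into $\dot\theta=(w\dot v-v\dot w)/P^2$ and $\dot P/P=(w\dot w+v\dot v)/P^2$ proves the first part.

Now consider the total lockdown. If $J\ge f$ held throughout $[t_0,t_0+1]$, then $d=1$ there, and $f(t_0+1)\ge(1-e^{-\rho})/8>n^2/2\ge J(t_0+1)$ for large $C_2$, a contradiction. Once $J<f$, this inequality persists, because $J=f$ implies $d=1$ and $\dot J<0<\dot f$. So $d\cdot f=J$ from $t_0+1$ on, and \eqref{eq:Q} gives $\dot Q\ge2\rho(1-Q)-O(n)$. Hence $Q\ge1-O(n)$ and $u=\zeta-O(n)$ from $t_0':=t_0+1+\log(1/n)/(2\rho)$ on. Both right-hand sides in \eqref{eq:polar} are $O(n)$, which proves the second part.

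Finally, if $n\le(1-\zeta)/C_2$ and $C_2$ is large, the bracket in the equation for $\dot\theta$ is at least $(1-\zeta)/2$. So $\theta$ is strictly increasing, and
\[
-\frac{\dd\log P}{\dd\theta}=g_u(\theta)+O\left(\frac n{(1-\zeta)^2}\right).
\]
Integrate, using $g_u\le g_\zeta$, $\theta<\pi$, and $P\to\delta$. This gives the lower bound. In particular, $\delta>0$ and $\theta\to\pi$. Under the total lockdown, integrate instead from $t_0'$ with $u=\zeta$. The upper bound follows from the second part and from $g_\zeta\le2/(1-\zeta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:lower}}]
Let $A_1:=\min(N(0),1/C_2)$ and $n:=A_1(1-\zeta)^2$, and take any policy. If $N(t_0)=n$ for some $t_0$, then the third part of Lemma~\ref{lm:polar} and \eqref{eq:Lambda} give $\delta\ge n\exp(-\pi/\sqrt{8\kappa-1}-O(1))$. Otherwise $N>n$ at all times, so $2h(1-\delta)\ge n^2$. Since $2h(1-x)\le4x^2$ on $[0,1/2]$ and $n\le1$, it follows that $\delta\ge n/2$. The stated bound holds in either case.
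\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lm:barrier}}]
Suppose that there is a first date, with $\sigma>\underline\sigma$, at which $J-H(\sigma)$ or $f-F(\sigma)$ reaches zero. A difference that reaches zero has a non-negative derivative at that date. If $J=H$, then $\max(J,f)\le F$, so $d\ge D$. By \eqref{eq:B1},
\[
\frac{\dd}{\dd t}\big(J-H(\sigma)\big)=J\big(\sigma(1-d)(1+H')-1\big)<0,
\]
a contradiction. Otherwise, $J<H$ and $F=f<\kappa$, so $d=J/F\in(0,D)$. By \eqref{eq:B2},
\[
\frac{\dd}{\dd t}\big(f-F(\sigma)\big)=\rho(\kappa d-F)+\sigma FF'd(1-d)<0,
\]
again a contradiction. If $\underline\sigma=1$ and $H(1)=0$, then $\sigma$ cannot reach $1$ in finite time, because $J$ stays positive. Hence $\sigma_\infty\ge1$, and $\delta=0$ by Lemma~\ref{lm:basic}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:zero}}]
It suffices to find ceilings on $[1,\sigma_0]$ to which Lemma~\ref{lm:barrier} applies at $t=0$. The total lockdown then has no overshoot, and the policies that approximate it in the proof of Lemma~\ref{lm:basic} are constant lockdowns of finite duration.

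We begin with a family that is used again below. Let $\kappa\le\hat\kappa\le\rho/2$ and $\lambda\in[2/3,1]$, and set
\begin{equation}\label{eq:family}
F=\lambda\hat\kappa(\sigma^2-1),\qquad D=\lambda(1-\sigma^{-2}),\qquad H=\lambda^2\hat\kappa(\sigma-1/\sigma)^2 .
\end{equation}
We claim that \eqref{eq:B2} holds. Write $q:=\sigma^2-1$ and $x=\lambda z$, where $0<z<q/(1+q)$. If $F<\kappa$, then $q<3/2$ and $z<3/5$. Hence
\[
q-z-q(1+q)z(1-z)=\big(q-(1+q)z\big)(1-qz)>0 .
\]
Moreover, $\lambda^2(1-\lambda z)\le1-z$, as the left-hand side increases in $\lambda\in[0,1]$ when $z<2/3$. Therefore
\[
\sigma FF'x(1-x)=2\lambda^3\hat\kappa^2q(1+q)z(1-\lambda z)<\rho\lambda\hat\kappa(q-z)\le\rho(F-\kappa x),
\]
as claimed. Condition \eqref{eq:B1} is equivalent to
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac1{\sigma(1-D)}-1-2\lambda^2\hat\kappa(\sigma-\sigma^{-3})>0 .
\end{equation}

In the first case, take $\lambda=1$ and $\hat\kappa=\min(1/8,\rho/2)$. For $\sigma>1$,
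\begin{equation}\label{eq:Gamma1}
\Gamma=(\sigma-1)\big(1-2\hat\kappa(1+\sigma^{-1}+\sigma^{-2}+\sigma^{-3})\big)>0 .
\end{equation}
Initially, $f=0<F$, and $J_0<H(\sigma_0)$ is exactly \eqref{eq:seed}.

In the second case, take $F=(2s-s^2/\rho)/8$ and $D=2s-3s^2/\rho$. With implied constants that depend only on $\rho$, we have $H=s^2/2-s^3/\rho+O(s^4)$ and
\[
\sigma(1-D)(1+H')=1-3s^2+O(s^3).
\]
The left-hand side of \eqref{eq:B2} is at most $\sigma F'H=s^2/8+O(s^3)$. Its right-hand side is at least $\rho(F-D/8)=s^2/4$. So, if $\bar s$ is small, all conditions on $F$ and $D$ hold for $0<s\le\bar s$, and $J_0\le(\sigma_0-1)^2/4<H(\sigma_0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:size}}]
For the first part, the lower bound is Proposition~\ref{prop:lower}. By Lemma~\ref{lm:basic}, it remains to bound the overshoot of the total lockdown from above. Let $\mu:=(8\kappa-1)^{1/4}$ be small, so that $1-\zeta\sim\mu^4/2$. The oscillator lingers near the angle $\pi/4$. We show in two steps that the epidemic gets very close to the endpoint before it reaches this angle.

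First, use \eqref{eq:family} with $\hat\kappa=\kappa$ and $\lambda=1-\mu$. This is permitted for small $\mu$ because $\rho>1/4$. The function $\Gamma$ in \eqref{eq:Gamma} is smooth and vanishes at $\sigma=1$, where its slope is $2\lambda-1-8\kappa\lambda^2=-\mu^2-\lambda^2\mu^4$. By Taylor's theorem,
\[
\Gamma=s\big(-\mu^2-\lambda^2\mu^4+sB(\sigma,\mu)\big)
\]
with $B$ continuous. By \eqref{eq:Gamma1}, $B(\sigma,0)=(3\sigma^2+2\sigma+1)/(4\sigma^3)>0$. So $B$ is bounded away from zero on $[1,\sigma_0]$ for small $\mu$, and \eqref{eq:B1} holds for $s>K\mu^2$, where $K$ does not depend on $\mu$. By \eqref{eq:seed}, $J_0<H(\sigma_0)$ for small $\mu$.

Let $t_1$ be the first date at which $s=K\mu^2$. Lemma~\ref{lm:barrier} gives $J\le H\le4\kappa\lambda^2s^2$ at $t_1$. Thus $N(t_1)=O(\mu^2)$, and the first two parts of Lemma~\ref{lm:polar} apply with $n$ of order $\mu^2$. Since $w\ge s>0$ at $t_1$,
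\[
0<\tan\theta(t_1)=v/w\le\lambda\sqrt{8\kappa}\,(1+O(\mu^2))=1-\mu+O(\mu^2).
\]
Hence $\theta(t_1)\le\pi/4-\mu/2+O(\mu^2)$. There is then a date $t_1'$ with $\theta(t_1')<\pi/4-\mu/3$ from which \eqref{eq:polar} holds with $u=\zeta$ and errors $O(\mu^2)$.

Second, $\theta\to\pi$ because $\delta\ge\delta^*>0$. Let $t_3$ be the first date after $t_1'$ with $\theta=\pi/4-\mu/4$, and let $t_2$ be the last date before $t_3$ with $\theta=\pi/4-\mu/3$. On $[t_2,t_3]$, we have $1-\zeta\sin2\theta=O(\mu^2)$. So \eqref{eq:polar} gives $\dot\theta\le K'\mu^2v$ for a constant $K'$, and $\dot P/P\le-v/4$. The first inequality implies $\int_{t_2}^{t_3}v\ge1/(12K'\mu)$. The second then implies $N(t_3)\le\exp(-1/(48K'\mu))$.

Now apply the third part of Lemma~\ref{lm:polar} at $t_3$. Its error term tends to zero, so $\log\delta\le-\Lambda(\pi/4-\mu/4)+o(1)$. For $\psi\in(0,\pi/4]$, we have $g_\zeta(\pi/4-\psi)\le1/(2\sin^2\psi)$. Therefore
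\[
\Lambda(\pi/4-\mu/4)=\Lambda(0)-O(1/\mu)=\frac{\pi-O(\mu)}{\sqrt{8\kappa-1}},
\]
which proves the first part.

In the second part, $N(0)\sim\RR-1$ and $\tan\theta(0)=\sqrt{2J_0}/(\RR-1)\to0$, while $\zeta$ is fixed. Apply the third part of Lemma~\ref{lm:polar} at $t_0=0$, using the lower bound for all policies and the upper bound for the total lockdown. This gives $\delta^*/(\RR-1)\to e^{-\Lambda(0)}$. Under $\ell\equiv1$, we have $d\le J/a_0$ and $\delta^{\mathrm{no}}\le N(0)$, so $\int_0^\infty d\le(\RR-1+\delta^{\mathrm{no}})/a_0\to0$. By Lemma~\ref{lm:basic}, $h(1-\delta^{\mathrm{no}})/E(0)\to1$. That is, $\delta^{\mathrm{no}}\sim N(0)\sim\RR-1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:slow}}]
All estimates are for $\rho\to0$ and are uniform over $\kappa$ in the stated range and over policies.

\emph{First part.} Suppose that some policy has $\delta<\rho/8$. Let
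\[
M:=L\log L,\qquad m:=(1+\epsilon/2)\log L,\qquad p:=1-1/\sigma .
\]
Then $p$ is non-increasing and $\dot J=\sigma J(p-d)$. Let $t_1>0$ be the first date at which $J=\rho^2M$. The left derivative of $J$ at $t_1$ is non-positive, so $d(t_1-)\ge p(t_1)$. By \eqref{eq:IC},
\begin{equation}\label{eq:pf}
p(t_1)f(t_1)\le J(t_1)=\rho^2M .
\end{equation}

\emph{Step 1: $f(t_1)\ge\rho m$.} Fix $\alpha\in(0,1)$ with $e^{-\alpha}(1+\epsilon)>1+\epsilon/2$. Let $t':=\max(0,t_1-\alpha/\rho)$ and $Y:=\int_{t'}^{t_1}d$. Since $f(t_1)\ge\rho\kappa e^{-\alpha}Y$, it suffices to show that $Y\ge(2-o(1))L$.

Suppose $t'>0$. The function $X:=\log(J/J(t_1))$ is non-negative on $[0,t_1]$, and $d=p-\dot X/\sigma$. As $1/\sigma$ is non-decreasing, integration by parts gives
\[
Y=\int_{t'}^{t_1}p+\frac{X(t')}{\sigma(t')}+\int_{t'}^{t_1}X\,\frac{\dd}{\dd t}\Big(\frac1\sigma\Big)\ \ge\ \int_{t'}^{t_1}p .
\]
We have $p\ge s/\RR-2\delta$, whichever sign $s$ has. Also, for $t\le t_1$,
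\[
s(t)=\int_t^\infty J-\delta-J(t)\ge\rho^2M(t_1-t)-\delta-J(t).
\]
Using $\int_0^\infty J\le\RR$ and $\delta<\rho/8$, we get $Y\ge\alpha^2M/(2\RR)-2\ge2L$.

Suppose instead $t'=0$, so that $\delta t_1\le1$. Integrating $\dot J/J\ge-\delta-\RR d$ gives $\RR Y\ge\log(J_0/(\rho^2M))-1\ge L$. As $\kappa L\to\infty$, this already implies $f(t_1)\ge\rho$. By \eqref{eq:pf} and $s\ge-\delta$, we then have $|s(t_1)|=O(\rho M)$, and so $E(t_1)=O(\rho^2M^2)$. By Lemma~\ref{lm:basic}, $Y\ge\log(E(0)/E(t_1))\ge2L-O(\log L)$.

\emph{Step 2: this fatigue forces an overshoot.} For $t\ge t_1$, we have $f\ge\underline f:=\rho me^{-\rho(t-t_1)}$, and therefore $d\le J/\underline f$. By \eqref{eq:pf} and Step~1, $\sigma+\underline f\le1+O(\rho M)\le2$ and $w(t_1)\le O(\rho M)$. We claim that
\begin{equation}\label{eq:floors}
J\ge p\,\underline f\quad\text{and}\quad J\ge\rho\,\underline f/4\qquad\text{for all }t\ge t_1 .
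\end{equation}
Both inequalities hold at $t_1$. Wherever $J<p\,\underline f$, we have $d<p$, so $J$ increases while $p\,\underline f$ decreases. Wherever $J<\rho\,\underline f/4$, we have $\dot J/J\ge-\delta-\rho/2>-\rho$, so $J/\underline f$ increases. Thus neither inequality can begin to fail.

The first inequality in \eqref{eq:floors} gives $w=\sigma p+J\le J(\sigma+\underline f)/\underline f$. Hence $\dot w\le-w\underline f/(1+O(\rho M))$ while $w>0$. Define $t_2$ by $\underline f(t_2)=\rho$, so that $\int_{t_1}^{t_2}\underline f=m-1$. Then
\[
w(t_2)\le O(\rho Me^{-m})=o(\rho),
\]
which is also true if $w$ has become non-positive. The second inequality in \eqref{eq:floors} gives $\int_{t_2}^\infty J\ge\rho/4$. Therefore $\delta=\int_{t_2}^\infty J-w(t_2)\ge\rho/4-o(\rho)$, contradicting $\delta<\rho/8$.

\emph{Second part.} By Lemma~\ref{lm:basic}, it suffices to construct an extended policy with no overshoot.

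\emph{Step 1: ceilings for the last phase.} Let $\nu:=\epsilon/2$ and $s_1:=\rho L/\log L$. For $0\le s\le s_1$, let
\[
F:=(1-\nu)\rho\log\Big(1+\frac{\nu s}{4\rho}\Big),\qquad D:=(1+\nu)s .
\]
Let $F_1$ be the value of $F$ at $s_1$, so that $F_1\sim(1-\nu)\rho\log L$. We have $F'\le\nu/4$, $F\le\nu s/4$, and $sF'\le(1-\nu)\rho$. Thus $H'\le\nu s$ and $\sigma(1-D)\le1-\nu s$, which gives \eqref{eq:B1}. By concavity, $s/F\le s_1/F_1$. Hence
\[
\frac{\sigma F'D}{\rho}+\frac{\kappa D}{F}\le(1+s_1)(1-\nu^2)+\frac{2\kappa s_1}{F_1}=1-\nu^2+O\Big(\frac1{\log L}\Big)<1,
\]
which gives \eqref{eq:B2}. By Lemma~\ref{lm:barrier}, it is enough to reach $s=s_1$ with $J=J_1:=s_1F_1$ and $f<F_1$, and to set $\ell=0$ from then on. Note that $J_1\sim(1-\nu)\rho^2L$.

\emph{Step 2: waiting.} Let $\xi:=\rho(\log L)^2$ and $G(s):=J_1e^{(s-s_1)/\xi}$. Start with $\ell=1$. Since $f<\kappa\to0$, the path converges uniformly on bounded intervals to the path $(\sigma^0,J^0)$ without fatigue or policy. The assumption $\dot I(0)>0$ implies $J_0<a_0$. As $J^0$ would be strictly decreasing at $a_0$, it stays below $a_0$, so $\sigma^0$ is strictly decreasing. It crosses $1$ at a finite date $T$. Otherwise $\dot J^0/J^0\ge-\RR J^0/a_0$ would keep the integrable function $J^0$ bounded away from zero.

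For $s\ge s_1+3\xi L$, we have $G\ge J_1/\rho^3>\RR\ge J$. When $s\in[s_1,s_1+3\xi L]$, the date is $T+o(1)$ and $J=J^0(T)+o(1)$, which exceeds $G(s_1)=J_1$. The path therefore first meets the curve $J=G(s)$ at a point $(s_2,J_2)$ with $s_1<s_2<s_1+3\xi L$ and $J_2=J^0(T)+o(1)$.

\emph{Step 3: descending the curve.} From that point, prescribe $1-d=1/(\sigma(1+J/\xi))$. Then $\dd J/\dd s=J/\xi$ and $\dot s=-(1/J+1/\xi)^{-1}$. So the path follows the curve and reaches $(s_1,J_1)$ in finite time. Along the way,
\begin{equation}\label{eq:dbounds}
\frac J{\xi+J}\le d\le s+\frac J{\xi+J}.
\end{equation}
Total distancing in this phase is therefore at most
\[
\int_{s_1}^{s_2}\Big(\frac{1+s}{\xi}+\frac s{G(s)}\Big)\dd s\le(1+s_2)\log\frac{J_2}{J_1}+\frac{\xi(s_1+\xi)}{J_1}=2L+O(\log L).
\]
The waiting phase contributes at most $T+o(1)$. Since $f(t)\le\rho\kappa\int_0^td$, we have
\[
f\le(1-\epsilon+o(1))\rho\log L\le\chi F_1
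\]
throughout both phases, for a constant $\chi<1$.

It remains to check that closures can induce the prescribed $d$. The required policy is $\ell=(J/d-f)/a_0$, which is smooth in time. By \eqref{eq:dbounds}, $J/d\le\xi+J_2<a_0$, so $\ell<1$. Since $s_1>\xi$, the ratio $s/G(s)$ is decreasing for $s\ge s_1$, and hence at most $1/F_1$. Using \eqref{eq:dbounds} again,
\[
\frac{d\cdot f}{J}\le\chi F_1\Big(\frac1{F_1}+\frac1\xi\Big)=\chi+o(1)<1,
\]
so $\ell>0$. This completes the construction.
\end{proof}

\end{document}
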